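# The Price of Constant Power in Denial-of-Service Attack Energy Management over an SINR-Based Network

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a DoS attacker with a finite energy budget that jams the link from a sensor to a remote estimator and receives no acknowledgments. Qin, Li, Shi and Kang found the best such attack over an SINR-based network under the restriction that every jammed slot gets the same power. We ask how much is gained when the power may vary from slot to slot. For the expected terminal error, the gain is at most a factor $2+\sqrt3\approx3.73$, for every plant, horizon, budget and choice of channel parameters. On every fixed channel, examples with high-order plants and large powers gain a factor arbitrarily close to $1+e^{3/2}/3\approx2.49$. This constant is the exact worst case in the limit where the smallest admissible attack power tends to infinity. For the average error, the worst-case gain lies between $2+e^3/9\approx4.23$ and $67$. The upper bounds rely on the SINR formula governing the unattacked slots as well. In the ideal network of earlier works, where those slots lose nothing, the worst-case gain over all channels and plants with horizon $T$ is exactly $T$ for the terminal error and of order $T^2$ for the average error.

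## I. Introduction

Many cyber-physical systems send their state estimates over wireless links, which exposes them to Denial-of-Service (DoS) attacks. A jammer lowers the signal-to-interference-plus-noise ratio (SINR) at the receiver and so raises the packet dropout probability. To assess this threat, one needs the largest damage that a given amount of jamming energy can cause.

Zhang et al. [1] determined when an attacker with a fixed number of attacks should launch them. Qin et al. [2] solved the same problem for a link that also drops unattacked packets. The choice of the power level was taken up in [3] for the terminal error and in [4] for the average error. Both works use an ideal network, in which an unattacked packet always arrives. Qin, Li, Shi and Kang [5] let a single SINR formula govern all slots. For general plants they obtained the optimal level in closed form under sufficient conditions, and by a finite search otherwise.

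The static solutions of [3]–[5] all assume one common power for the jammed slots. In [5], this assumption is lifted only for an attacker that also reads the acknowledgments (ACKs), and the improvement is observed numerically. Other works on varying power, such as [6], [7], likewise use Markov decision processes with feedback. It is therefore unclear how good the static solutions are among attacks that use no ACKs. The errors may be exponentially large in the budget, so even a slightly better use of energy could be expected to multiply them by an unbounded factor.

The closest result in spirit is the bound of Yu and Cioffi [8] on the loss of constant-power water-filling. Their objective is concave and separable. Ours is a weighted sum of products of dropout probabilities and in general has neither property. To our knowledge, no bound uniform in the plant, the channel and the horizon was known for it. Our contributions are as follows.

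1. For the terminal error, no attack without ACKs improves on the static optimum of [5] by more than a factor $2+\sqrt3$. On a fixed channel, the worst-case factor is at least $1+e^{3/2}/3$, and it converges to this number as the smallest admissible power grows.
2. For the average error, the worst-case factor is between $2+e^3/9$ and $34+19\sqrt3<67$. In particular, it is strictly larger than for the terminal error.
3. In the ideal network, no constant bound holds uniformly over channels, even for scalar plants.

Section II states the problem. Sections III and IV treat the terminal error and the average error. Section V makes the comparison with the ideal network, Section VI constructs the examples, and Section VII concludes. The longer proofs are in the Appendix.

*Notations:* $\mathrm{Tr}$ is the trace, $\mathbb E$ is expectation, $\log$ is the natural logarithm, and $x^+=\max\{x,0\}$. A prime denotes the transpose of a matrix or the derivative of a function. An *interval* $I$ of slots is a nonempty set of consecutive slots, and $|I|$ is its length. A *block* $(n,y)$ consists of $n$ consecutive slots jammed with power $y$.

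## II. Problem Setup

We use the model of [5]. The plant is
$$x_{k+1}=Ax_k+\mathsf w_k,\qquad \mathsf y_k=Cx_k+\mathsf v_k,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. The pair $(A,C)$ is detectable and $(A,\sqrt Q)$ is controllable. The sensor runs a steady-state Kalman filter with error covariance $\overline P$ and transmits its estimate in slots $k=1,\dots,T$.

The remote error covariance starts from $P_0=\overline P$. It equals $\overline P$ when packet $k$ arrives and $h(P_{k-1})$ otherwise, where $h(X)=AXA'+Q$. Given the attack powers $\delta_k$, packets drop independently with probabilities $\beta(\delta_k)$, where
$$\beta(y)=1-\Big[1-\mathcal Q\Big(\sqrt{\tfrac{2\delta^sG^s}{yG^a+\sigma^2}}\Big)\Big]^L .\tag{1}$$
Here $\mathcal Q$ is the Gaussian tail function and $L$ is the packet length. The sensor power $\delta^s$, the gains $G^s,G^a$ and the noise power $\sigma^2$ are positive. We call these five parameters the *channel* and put $\alpha=\beta(0)>0$.

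The two indexes are the *terminal error* $J^T=\mathbb E[P_T]$ and the *average error* $J^A=\frac1T\sum_{k=1}^T\mathbb E[P_k]$. Fix power bounds $0<\underline\delta\le\overline\delta$ and a budget $\Delta\ge\underline\delta$. Let $J$ be either index.

*Problem 1 (static attack [5]):*
$$\max\ \mathrm{Tr}[J(\delta)]\quad\text{s.t.}\quad \sum_{k=1}^T\delta_k\le\Delta,\quad \delta\in\{0,\delta^a\}^T,\quad \underline\delta\le\delta^a\le\overline\delta .$$

*Problem 2 (arbitrary attack without ACKs):*
$$\max\ \mathrm{Tr}[J(\delta)]\quad\text{s.t.}\quad \sum_{k=1}^T\delta_k\le\Delta,\quad \delta_k\in\{0\}\cup[\underline\delta,\overline\delta].$$

Randomizing among feasible schedules does not raise either value. The *price of constant power*, $\Gamma^T$ or $\Gamma^A$, is the value of *Problem 2* divided by that of *Problem 1*.

Let $c_0=\mathrm{Tr}\,\overline P$ and $c_i=\mathrm{Tr}[h^i(\overline P)-h^{i-1}(\overline P)]$. These numbers are nonnegative, since $h(\overline P)\ge\overline P$ and $h$ is monotone. After exactly $j$ consecutive dropouts, the error has trace $c_0+\dots+c_j$. With
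$$f(y)=\log\frac{\beta(y)}{\alpha},\qquad w_i=\alpha^ic_i,$$
we therefore have
$$\mathrm{Tr}[J^T]=\sum_{i=0}^Tw_i\exp\sum_{k=T-i+1}^Tf(\delta_k),\tag{2}$$
$$T\,\mathrm{Tr}[J^A]=Tw_0+W(\delta),\qquad W(\delta)=\sum_Iw_{|I|}\exp\sum_{k\in I}f(\delta_k),\tag{3}$$
where $I$ ranges over the intervals in the horizon.

## III. Price of Constant Power for Terminal Error

In this section we isolate one property of (1). We then use it to compare an arbitrary schedule with a mixture of static attacks.

### A. Curvature of the Dropout Probability

*Lemma 1:* The function $g=\beta/\beta'=1/f'$ is positive and convex on $[0,\infty)$, and $g'>0$.

*Proof:* Put $x=yG^a+\sigma^2$, $u=\sqrt{2\delta^sG^s/x}$ and $\Psi=1-\mathcal Q$. Differentiating (1) shows that $g$ is a positive multiple of $x^{3/2}M(u)$, where
$$M(u)=\frac{\mathcal Q(u)}{\Psi'(u)}\sum_{l=0}^{L-1}\Psi(u)^{-l}.$$
The first factor equals $\int_0^\infty e^{-ut-t^2/2}dt$, and $\Psi$ is increasing and concave for $u>0$. So both factors are positive, nonincreasing and convex, and hence so is $M$. Since $du/dx=-u/(2x)$, the first two derivatives of $x^{3/2}M(u)$ in $x$ are
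$$\tfrac12x^{1/2}(3M-uM')\quad\text{and}\quad\tfrac14x^{-1/2}(3M-3uM'+u^2M'').$$
Both are positive. ∎

Thus $f$ is increasing and strictly concave, with $f(0)=0$. Its elasticity $\varepsilon(y)=yf'(y)/f(y)$ lies in $(0,1)$ for $y>0$.

*Lemma 2:* The function $\varepsilon$ is nonincreasing. For $m\ge y>0$,
$$(1-\varepsilon(y))\,mf'(m)\le yf'(y)-\varepsilon(y)\,yf'(m).\tag{4}$$

*Proof:* Let $r=yg'(y)/g(y)$. We claim that $r\ge1-\varepsilon(y)$. This is clear if $r\ge1$. Otherwise, convexity gives $g\ge(1-r)g(y)$ on $[0,y]$, so $f(y)\le yf'(y)/(1-r)$, which is the claim.

It follows that $y\varepsilon'/\varepsilon=1-r-\varepsilon\le0$. Convexity also gives $g(m)/g(y)\ge1+(1-\varepsilon(y))(m-y)/y$. Multiplying by $yf'(m)$ yields (4). ∎

### B. Covering a Schedule by Static Attacks

Consider powers $y_1\ge\dots\ge y_N>0$ with sum $E$. For $0\le i\le N$ and $1\le n\le N$, define
$$m_n=\frac En,\qquad F(i)=\exp\sum_{j=1}^if(y_j),\qquad S_n(i)=e^{\min\{i,n\}f(m_n)}.$$
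So $S_n$ is the counterpart of $F$ for the block $(n,m_n)$. Define also
$$\Lambda=f'(y_1),\quad \pi_j=\frac{\Lambda}{f'(y_j)},\quad U_n=\Lambda\sum_{j>n}y_j,\quad n_1=\Big\lfloor\frac E{y_1}\Big\rfloor+1 .$$

The block $(n_1-1,y_1)$ achieves at least $F(i)$ for all $i<n_1$. The next proposition handles the remaining indexes.

*Proposition 1:* Let $n_1\le l\le N$. There is a random integer $n\in\{n_1,\dots,l\}$ such that
$$\mathbb E[S_n(i)]\ge e^{U_l}\,\pi_i\,F(i)\qquad\text{for all } n_1\le i\le l .$$

*Proof:* See the Appendix. ∎

For an arbitrary schedule, $\pi_i$ may be very small. For an optimal one, it can be small only on indexes that contribute little.

*Proposition 2:* Let $K=2+\sqrt3$ and $0<y_-\le y_+$. Take any weights $w_0,\dots,w_{\bar N}\ge0$ and any powers $z_1,\dots,z_{\bar N}\in\{0\}\cup[y_-,y_+]$ with sum $E$. There exist an integer $0\le n\le\bar N$ and a level $y\in[y_-,y_+]$ with $ny\le E$ such that
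$$\sum_iw_i\exp\sum_{j\le i}f(z_j)\le K\sum_iw_i\,e^{\min\{i,n\}f(y)}.\tag{5}$$

*Proof:* Let $S^*$ be the maximum of the right-hand sum over the admissible $(n,y)$. We may assume that $E>0$ and that some weight is positive. Let $N_0$ be the number of nonzero $z_j$. Sorting the powers in nonincreasing order does not decrease the left side of (5).

Maximize that side over all vectors with sum $E$ whose first $N_0$ entries lie in $[0,y_+]$ and whose other entries vanish. Call the maximum $Z$. Let $y_1\ge\dots\ge y_N$ be the positive entries of a sorted maximizer, and merge the weights of index above $N$ into $w_N$. It suffices to show that $Z\le KS^*$.

Since $E/N\ge E/N_0\ge y_-$, the blocks $(n_1-1,y_1)$ and $(n,m_n)$, $n_1\le n\le N$, are admissible. Put
$$p_j=\frac1Z\sum_{i=j}^Nw_iF(i),\qquad p_{N+1}=0 .$$
The partial derivative of the objective in $y_j$ is $Zp_jf'(y_j)$. If $y_j<y_1$, a little energy can be moved from entry $1$ to entry $j$, so optimality gives $p_jf'(y_j)\le p_1\Lambda\le\Lambda$. The same bound is trivial if $y_j=y_1$. Hence
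$$\pi_j\ge p_j,\qquad 1\le j\le N.\tag{6}$$

Write $p=p_{n_1}$. The block $(n_1-1,y_1)$ gives $S^*\ge(1-p)Z$, which finishes the proof if $n_1>N$. Otherwise, *Proposition 1* with $l=N$ and (6) give
$$S^*\ge\sum_{i=n_1}^Nw_iF(i)p_i=Z\sum_{i=n_1}^N(p_i-p_{i+1})p_i\ge\frac{p^2}{2}Z .$$
Finally, $\max\{1-p,\,p^2/2\}\ge2-\sqrt3=1/K$. ∎

### C. Bounds on the Price

*Theorem 1:* For every plant, channel, horizon, budget and pair of power bounds,
$$\Gamma^T\le2+\sqrt3 .$$

*Proof:* Apply *Proposition 2* to (2) with $z_j=\delta_{T+1-j}$, $y_-=\underline\delta$ and $y_+=\overline\delta$. The resulting block, placed at the end of the horizon, is feasible for *Problem 1*. ∎

At high power, the best constant can be determined exactly.

*Theorem 2:* Fix a channel. Let $\Gamma^T_{\sup}(y)$ be the supremum of $\Gamma^T$ over all plants, horizons, budgets and power bounds with $\underline\delta\ge y$. Then $\Gamma^T_{\sup}(y)\ge1+e^{3/2}/3$ for every $y>0$, and
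$$\lim_{y\to\infty}\Gamma^T_{\sup}(y)=1+\frac{e^{3/2}}3 .$$

*Proof:* The lower bound is *Example 1* in Section VI. For the upper bound, see the Appendix. ∎

By *Theorem 1*, the finite search of [5] solves the nonconvex *Problem 2* for the terminal error within a factor $3.74$. By *Theorem 2*, no static attack can have a general guarantee better than $2.49$.

*Remark 1:* The dynamic attacker of [5] differs from the static one in two ways: it varies its power, and it reads the ACKs. *Theorem 1* shows that it can beat the static terminal error by more than a factor $2+\sqrt3$ only by using the ACKs.

## IV. Price of Constant Power for Average Error

The intervals in (3) are not nested, so *Proposition 2* does not apply at once. We first put the powers in their best order and then split the intervals into families.

### A. Optimal Order of the Powers

Shift the time axis so that the horizon consists of the first $T$ terms of the list $0,1,-1,2,-2,\dots$.

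*Lemma 3:* Rearranging the powers so that they are nonincreasing along this list does not decrease $W$.

For a single power level, this is the centered schedule of [2]. The proof uses the standard method of two-point rearrangement [9], [10].

*Proof:* Let $z_k=e^{f(\delta_k)}$ in the horizon and $z_k=0$ elsewhere. Then $W$ is the sum of $w_{|I|}\prod_Iz_k$ over all intervals of $\mathbb Z$ of length at most $T$. Each of the reflections $k\mapsto-k$ and $k\mapsto1-k$ pairs up neighbors in the list. Fix one reflection, and in every pair move the larger value to the earlier position. These earlier positions all lie on the same side of the mirror.

Let $I^*$ be the mirror image of an interval $I$. The product over $I\cap I^*$ is unchanged. The sets $I\setminus I^*$ and $I^*\setminus I$ are mirror images lying on opposite sides. Their two products are replaced by the product of the pairwise maxima and the product of the pairwise minima, whose sum is at least as large. So $W$ does not decrease.

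Now alternate the two reflections. Every swap removes an inversion, so the list is sorted after finitely many steps. ∎

### B. Bounds on the Price

Let $\delta$ be feasible for *Problem 2* and ordered as in *Lemma 3*. Let $W_0$ be the part of $W(\delta)$ due to intervals that contain $0$. For $k\ne0$, let $W_k$ be the part due to intervals whose slot nearest to $0$ is $k$. Let $W^*$ be the maximum of $W$ over the feasible static attacks.

*Proposition 3:* We have $W_0\le K^3W^*$, and
$$W_k\le K\Big(\frac2T+\frac{2\delta_k}\Delta\Big)W^*\qquad\text{for }k\ne0 .$$

*Proof:* Write $W_0=\sum_{a,b\ge0}w_{a,b}F^-(a)F^+(b)$ with $w_{a,b}\ge0$. Here $F^-(a)$ and $F^+(b)$ are the products of $e^{f(\delta_k)}$ over $[-a,-1]$ and $[0,b-1]$. Apply *Proposition 2* to the left side with the right side fixed, and then to the right side. At the cost of a factor $K^2$, we obtain adjacent blocks $(n,y)$ on the left and $(\tilde n,\tilde y)$ on the right, of total energy at most $\Delta$.

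If either block is empty, this attack is static. Otherwise assume $y\ge\tilde y$, the other case being its mirror image. Let $\tilde F(i)$ be the product over the $i$ slots starting at $-n$. The product over $[-a,b-1]$ equals
$$e^{-(n-a)^+f(y)}\,\tilde F(n+b).\tag{7}$$
Absorb the first factor into the weights, and apply *Proposition 2* to $\tilde F$ with $y_-=\underline\delta$ and $y_+=y$. This gives a single block that starts at $-n$ and has level at most $y$. Under that block, deleting the first $(n-a)^+$ slots divides a product by at most $e^{(n-a)^+f(y)}$. So (7), with the new products in place of $\tilde F$, is a lower bound for the new product over $[-a,b-1]$. Hence $W_0\le K^3W^*$.

Now let $k\ne0$. By the ordering, the slots from $k$ outward number at most $T/2$, have powers at most $\delta_k$, and carry energy at most $\Delta/2$. If $\delta_k=0$, then $W_k\le\sum_{1\le i\le T/2}w_i\le2W^*/T$. Otherwise, *Proposition 2* gives $y\in[\underline\delta,\delta_k]$ and $n\le\min\{T/2,\Delta/(2y)\}$ with
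$$W_k\le K\sum_{1\le i\le T/2}w_i\,e^{\min\{i,n\}f(y)}.\tag{8}$$

Center a block of level $y$ and length $\hat n=\min\{T,\lfloor\Delta/y\rfloor\}$ in the horizon. We count the intervals of length $i\le T/2$ in the horizon that contain at least $\min\{i,n\}$ of its slots. If $n=0$, all $T-i+1$ intervals qualify.

If $n\ge1$, the number of such intervals in $\mathbb Z$ is $\hat n+i-2\min\{i,n\}+1\ge\hat n-n+1$. Their left endpoints form an integer range, as do the left endpoints of the intervals of length $i$ in the horizon. The midpoints of these two ranges differ by at most $1/2$, so one range contains the other. The count is therefore at least
$$\min\{T-i+1,\ \hat n-n+1\}\ge\min\Big\{\frac T2,\frac\Delta{2\delta_k}\Big\}.$$
Thus $W^*$ is at least this last number times the sum in (8), which proves the bound on $W_k$. ∎

*Theorem 3:* For every plant, channel, horizon, budget and pair of power bounds,
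$$\Gamma^A\le34+19\sqrt3<67 .$$
On every fixed channel, the supremum of $\Gamma^A$ over the other data is at least $2+e^3/9$.

*Proof:* Summing the bounds of *Proposition 3* gives $W(\delta)\le(K^3+4K)W^*$, and $K^3+4K=34+19\sqrt3$. The upper bound follows from (3) and *Lemma 3*. The lower bound is *Example 2* in Section VI. ∎

*Remark 2:* The upper bounds in *Theorems 1* and *3* use (1) only through *Lemma 1*. They hold for every twice differentiable dropout law with $\beta(0)>0$ that satisfies the conclusion of that lemma. Examples are $1-e^{-x/s}$ and $x/(x+s)$, where $x=yG^a+\sigma^2$ and $s>0$.

## V. Comparison with the Ideal Network

In the model of [3], [4], a jammed packet drops with probability (1) and an unjammed packet never drops. This change at the single point $y=0$ destroys the preceding bounds.

*Theorem 4:* Fix $T$ in the ideal network, and take suprema over all channels, plants, budgets and power bounds. Then
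$$\sup\Gamma^T=T,\qquad \Big\lfloor\frac{(T+1)^2}4\Big\rfloor\le\sup\Gamma^A\le\frac{T(T+1)}2 .$$
The lower bounds are approached by scalar plants.

*Proof:* Formulas (2) and (3) remain valid if only the fully jammed intervals are counted. By concavity of $f$, the term of such an interval is matched or exceeded by the static attack that jams just this interval with its mean power. There are $T$ intervals in (2) and $T(T+1)/2$ in (3). This proves the upper bounds.

For the lower bounds, take $G^s=G^a=1$, $\sigma^2=q$ and $\delta^s=q^2$, and let $q\to\infty$. For bounded $y$, the SINR is $q-y+o(1)$. The Gaussian tail asymptotics then give $f(y)\to y$ uniformly on bounded sets, where $\beta(0)$ still denotes the value of (1).

Take the scalar plant with $A^2=1/\beta(0)$ and $C=Q=R=1$. Then $c_i=c_1A^{2(i-1)}$, so $w_1=\dots=w_T$. Moreover, $c_1\ge(A^2-1)c_0$ gives $w_0\le(1+o(1))w_1$. In the limit, and in units of $w_1$, a fully jammed interval of energy $x$ contributes $e^x$.

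Let $\Delta$ be large, $\underline\delta=1/\Delta$ and $\overline\delta=\Delta$. Under a static attack, at most one fully jammed interval has energy above $(1-1/T)\Delta$. The total is therefore at most $(1+o(1))e^\Delta$ as $\Delta\to\infty$.

Now jam every slot with power $\underline\delta$, and add the remaining energy to one slot. Every interval through that slot contributes at least $e^{\Delta-T/\Delta}$. The last slot lies in all $T$ intervals of (2), and a middle slot lies in $\lfloor(T+1)^2/4\rfloor$ intervals of (3). Let $\Delta\to\infty$. ∎

In the ideal network, a negligible power buys a jump in the dropout probability, and only an attacker with more than one level can combine this with a strong pulse. The SINR-based model of [5] has no such jump.

## VI. Examples

In this section we prove the lower bounds of *Theorems 2* and *3*. The channel is arbitrary and fixed. Near $y=\infty$, the function $f$ is analytic in $y^{-1/2}$, and
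$$f(y)=f(\infty)-\kappa y^{-1/2}+O(y^{-1})\tag{9}$$
for some $\kappa>0$. The expansion may be differentiated term by term.

### A. A Continuous Model

Let $\ell(z)=2(z^{-1/2}-1)$, and note that $\ell(z)\ge1-z$. Fix a time range of length $\Theta$ and a piecewise continuous profile $d$ on it, with values in $[d_-,d_+]\subset(0,\infty)$. Put $D=\int d$. Fix also a bounded, piecewise continuous weight $\omega\ge0$ on $[0,\Theta]$ with positive integral.

A real pair $(n,z)$ is *feasible* if $0\le n\le\Theta$, $d_-\le z\le d_+$ and $nz\le D$. For the terminal error, with time counted backward from the end, define
$$V(d)=\int_0^\Theta\omega(t)\,e^{-\int_0^t\ell(d)}\,dt,\qquad V(n,z)=\int_0^n\omega(t)\,e^{-t\ell(z)}\,dt .$$
For the average error, define
$$V(d)=\iint_{s<t}\omega(t-s)\,e^{-\int_s^t\ell(d)}\,ds\,dt,\qquad V(n,z)=\int_0^n(n-t)\,\omega(t)\,e^{-t\ell(z)}\,dt .$$

*Lemma 4:* For either index, there is a sequence of instances on the given channel, with $\underline\delta\to\infty$, along which
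$$\liminf\Gamma\ge\frac{V(d)}{\max_{(n,z)\text{ feasible}}V(n,z)} .$$

*Proof:* See the Appendix. ∎

Both examples use the same profile. Let $X\to\infty$, and put
$$X_1=X^{9/10},\qquad\tau=X^{-2/3},\qquad\tau_1=\tau(X-2X_1)/X_1 .$$
Take $d_-=X^{-4}$, $d_+=1+\tau$ and $d=\max\{d^\circ,d_-\}$, where
$$d^\circ(t)=\begin{cases}1+\tau,&0\le t<X-2X_1,\\ 1-\tau_1,&X-2X_1\le t<X-X_1,\\ (1-e^{t-X})^2,&X-X_1\le t<X,\\ 0,&t\ge X.\end{cases}$$
The profile has a plateau at full power, a shallow dip that pays for the plateau, and a taper.

The first two pieces have mean $1$. Hence $\int d^\circ=X-\frac32+o(1)$, and the integral of $\ell(d)$ over these two pieces is $O(X\tau^2+X_1\tau_1^2)=o(1)$. On the taper, $\ell(d)\le2e^{t-X}/(1-e^{t-X})$. Therefore, uniformly for $X-X_1\le t<X$,
$$e^{-\int_0^t\ell(d)}\ge(1-o(1))\,(1-e^{t-X})^2 .\tag{10}$$

### B. Lower Bound for Terminal Error

*Example 1:* Take $\Theta=X$, so that $D=X-\frac32+o(1)$. Let $\omega=\omega_1+\omega_2$, where
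$$\omega_1(t)=e^{t\ell(1+\tau)}\ \text{ on }[X_1,X_1+1],\qquad\omega_2(t)=e^{t-D}\ \text{ on }[X-\log X,X],$$
and both vanish elsewhere. The profile collects $1$ from $\omega_1$. By (10), it collects from $\omega_2$ at least
$$(1-o(1))\,e^{3/2}\int_{-\log X}^0e^v(1-e^v)^2\,dv=\frac{e^{3/2}}3-o(1).$$

A feasible pair $(n,z)$ collects at most $1$ from $\omega_1$. If $n<X-\log X$, it collects nothing from $\omega_2$.

If $n\ge X-\log X$, then $z\le D/n=1+o(\tau)$. The pair then collects at most $e^{-(1-o(1))X_1\tau}=o(1)$ from $\omega_1$. On the support of $\omega_2$ we have
$$t\,\ell(z)\ge\frac tn(n-D)=n-D-o(1),\tag{11}$$
so it collects at most $(1+o(1))\int_{-\infty}^ne^{t-n}dt=1+o(1)$ from $\omega_2$.

Thus $\max V(n,z)\le1+o(1)$. *Lemma 4* now gives the lower bound $1+e^{3/2}/3$ of *Theorem 2*.

### C. Lower Bound for Average Error

*Example 2:* Use the profile $d(|t|)$ on $[-X^3,X^3]$, so that $D=2X-3+o(1)$. Let $\omega=\omega_1+\omega_2+\omega_3$, where
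$$\omega_1(t)=\frac{e^{t\ell(1+\tau)}}{2X}\ \text{ on }[X_1,X_1+1],\qquad \omega_2(t)=e^{t-D}\ \text{ on }[2X-\log X,2X],$$
$\omega_3=\frac12$ on $[0,X^{-3}]$, and all three vanish elsewhere.

The intervals inside the plateau collect $1-o(1)$ from $\omega_1$. Applying (10) at both ends shows that the profile collects at least $(e^{3/2}/3)^2-o(1)$ from $\omega_2$. Since $\ell(d)\le2X^2$ everywhere, it collects $1-o(1)$ from $\omega_3$. Hence $V(d)\ge2+e^3/9-o(1)$.

Consider a feasible pair $(n,z)$. For $t\ge X_1$, the function $z^{-1}e^{-t\ell(z)}$ increases on $(0,1+\tau]$. Since $n\le D/z$, the pair collects at most $1$ from $\omega_1$, and only $o(1)$ if $n\ge2X-\log X$. It collects at most $(1+o(1))\,n/(2X^3)$ from $\omega_3$. There are three cases.

- If $n<2X-\log X$, then $\omega_2$ contributes nothing and $\omega_3$ contributes $o(1)$.
- If $2X-\log X\le n\le2X+\log^2X$, then (11) holds again. So $\omega_2$ contributes at most $(1+o(1))\int_0^\infty ve^{-v}dv=1+o(1)$, while $\omega_1$ and $\omega_3$ contribute $o(1)$.
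- If $n>2X+\log^2X$, then $t\ell(z)\ge(1-o(1))\log^2X$ on the support of $\omega_2$. As $n\le2X^3$, both $\omega_1$ and $\omega_2$ contribute $o(1)$.

In each case $V(n,z)\le1+o(1)$. *Lemma 4* now gives the lower bound $2+e^3/9$ of *Theorem 3*.

## VII. Conclusions

We studied how far the static attacks of [5] can be improved without ACK information. Over the SINR-based network, varying the power gains at most an absolute factor for both indexes. In the ideal network, the worst-case gain grows with the horizon. For the terminal error on a fixed channel, the worst-case factor tends to $1+e^{3/2}/3$ at high power.

We have not determined the exact constants over all power ranges. They lie in $[2.49,3.74]$ for the terminal error and in $[4.23,67]$ for the average error. The examples of Section VI use plants whose order grows with the horizon, so smaller constants may hold for plants of bounded order.

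## Appendix

Here we prove *Proposition 1*, the upper bound in *Theorem 2*, and *Lemma 4*.

*Proof of Proposition 1:* For $n_1\le j\le N$ we have $y_j\le m_j<y_1$. Hence $0<\pi_j<1$ and $f'(m_j)\ge\Lambda$. Put $\varepsilon_j=\varepsilon(y_j)$ and
$$\zeta_j=\frac{1-\pi_j}{1-\pi_j\varepsilon_j},\qquad a_j=\frac{\Lambda y_j(1-\pi_j)}{\pi_j(1-\varepsilon_j)},\qquad b_j=f(y_j)=\frac{\Lambda y_j}{\pi_j\varepsilon_j}.$$
The sequence $\pi_j$ is nonincreasing, and $\varepsilon_j$ is nondecreasing by *Lemma 2*. So $\zeta_j\in(0,1)$ is nondecreasing. Direct substitution gives
$$\zeta_j\Lambda y_j=(1-\zeta_j)\,a_j=(\zeta_j-1+\pi_j)\,b_j.\tag{12}$$

We first bound the performance of each block. For $n_1\le i\le N$, concavity gives
$$\log\frac{S_i(i)}{F(i)}\ge f'(m_i)\sum_{j\le i}(m_i-y_j)=f'(m_i)\sum_{j>i}y_j\ge U_i .\tag{13}$$
Since $(j-1)(m_{j-1}-m_j)=m_j$, concavity also gives, for $n\ge i$,
$$i\,[f(m_i)-f(m_n)]\le\sum_{j=i+1}^n(j-1)[f(m_{j-1})-f(m_j)]\le\sum_{j=i+1}^nm_jf'(m_j).\tag{14}$$
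By (4), $(1-\varepsilon_j)m_jf'(m_j)\le\Lambda y_j/\pi_j-\varepsilon_j\Lambda y_j$. Equivalently,
$$m_jf'(m_j)\le\Lambda y_j+a_j.\tag{15}$$
For $n\ge i$ combine (13)–(15). For $n<i$ use $S_n(i)=S_n(n)$ and (13) at $n$. We obtain, for $n_1\le i,n\le l$,
$$\log\frac{S_n(i)}{F(i)}\ge U_n-\phi_i(n),\qquad
\phi_i(n)=\begin{cases}\sum_{j=i+1}^na_j,&n\ge i,\\[2pt] \sum_{j=n+1}^ib_j,&n<i.\end{cases}\tag{16}$$

Next we construct the random length. Extend $U$ and $\phi_i$ to $[n_1,l]$ by linear interpolation. For $n_1<j\le l$ and $s\in[j-1,j)$, let $\zeta(s),\pi(s),y(s)$ equal $\zeta_j,\pi_j,y_j$. Set $\zeta(l)=1$, and $\zeta(s)=0$ for $s<n_1$.

The function $\zeta(s)e^{U_l-U(s)}$ is nondecreasing and right-continuous on $[n_1,l]$, and it equals $1$ at $l$. It is thus the distribution function of a random variable $\xi\in[n_1,l]$. Obtain $n$ by rounding $\xi$ up or down at random so that $\mathbb E[n\mid\xi]=\xi$. Since $U-\phi_i$ is affine between integers, (16) and Jensen's inequality give
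$$\frac{\mathbb E[S_n(i)]}{F(i)}\ge\mathbb E\big[e^{U(\xi)-\phi_i(\xi)}\big]=e^{U_l}\int_{[n_1,l]}e^{-\phi_i(s)}\big[d\zeta(s)+\zeta(s)\Lambda y(s)\,ds\big].$$

We split the integral at $i$ and use $\phi_i(i)=0$. On $(i,l]$, the first identity in (12) shows that the measure being integrated is $-d[(1-\zeta)e^{-\phi_i}]$. This part equals $1-\zeta(i)$.

On $[n_1,i]$, the second identity shows that the measure is $d[\zeta e^{-\phi_i}]-(1-\pi)\,d[e^{-\phi_i}]$. Here $\pi(s)\ge\pi_i$ for $s<i$, and $e^{-\phi_i}$ increases continuously by at most $1$. This part is therefore at least $\zeta(i)-(1-\pi_i)$. The two parts add up to at least $\pi_i$. ∎

*Proof of Theorem 2 (upper bound):* We keep the notation of the proof of *Proposition 2*, applied as in *Theorem 1* to an optimal schedule. Thus $\Gamma^T\le Z/S^*$ and $y_1\ge\underline\delta$.

Fix $\eta,\theta\in(0,1)$ and $B>0$. Split $Z=\sum_iw_iF(i)$ into four parts.

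- The indexes $i<n_1$ contribute at most $S^*$.
- The indexes $i\ge n_1$ with $p_i<\eta$ contribute at most $\eta Z$.
- The indexes $i\ge n_1$ with $p_i\ge\eta$ and $U_i>B$, if any, form a range $\{n_1,\dots,l\}$. By *Proposition 1* and (6), they contribute at most $e^{-B}S^*/\eta$.
- The remaining indexes form a range $\mathcal I$ on which $p_i\ge\eta$ and $U_i\le B$. Call their contribution $Z_1$.

We claim that, once $\underline\delta$ exceeds a threshold depending only on $\eta,\theta$ and the channel,
$$Z_1\le\frac{e^{3/2}}3\,e^{\theta B/\eta}\,S^* .\tag{17}$$
Assume $Z_1>0$. Let $\kappa_0=(1-\theta/2)\kappa$ and $f_1(y)=f(y)+\kappa_0y^{-1/2}$. By (9), there is a level $y^*$ beyond which $f_1$ is increasing and concave, $f_1'\le\theta f'$, and $yf'(y)$ is decreasing. For $j\le\max\mathcal I$, (6) gives $f'(y_j)\le\Lambda/\eta\le f'(\underline\delta)/\eta$. Since $f'$ decreases to zero, we have $m_j\ge y_j\ge y^*$ for these $j$ when $\underline\delta$ is large.

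Let $i\le n$ belong to $\mathcal I$. Jensen's inequality and (14) give
$$\sum_{j\le i}[f_1(y_j)-f_1(m_n)]\le i\,[f_1(m_i)-f_1(m_n)]\le\theta\sum_{j=i+1}^ny_jf'(y_j)\le\frac{\theta B}\eta .$$
Consequently,
$$\log\frac{S_n(i)}{F(i)}\ge\kappa_0\,\gamma(i,n)-\frac{\theta B}\eta,\qquad\gamma(i,n)=\sum_{j\le i}y_j^{-1/2}-i\sqrt{\frac nE}.\tag{18}$$

Let $t:(0,1)\to\mathcal I$ be a nonincreasing function that takes each value $i$ on a set of measure $w_iF(i)/Z_1$. For every $v\in(0,1)$, the block of length $t(v)$ gives
$$S^*\ge Z_1\int_v^1\frac{S_{t(v)}(t(u))}{F(t(u))}\,du .\tag{19}$$
Let $(u,v)$ be random with density $\psi(u,v)=\frac23u^{-2/3}v^{-1/3}$ on $0<v<u<1$. Then $u$ is uniform, and $v$ has density $\psi_2(v)=2v^{-1/3}(1-v^{1/3})$. Integrate (19) against $\psi_2$ and apply Jensen's inequality, as in the Gibbs variational principle. With (18), this yields
$$\log\frac{S^*}{Z_1}\ge\kappa_0\,\mathbb E[\gamma(t(u),t(v))]-\frac{\theta B}\eta-\mathbb E\Big[\log\frac{\psi(u,v)}{\psi_2(v)}\Big].\tag{20}$$
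We have $\psi/\psi_2=u^{-2/3}/[3(1-v^{1/3})]$, and $z=v^{1/3}$ has density $6z(1-z)$. So the last expectation is $\frac23-\log3+\frac56=\frac32-\log3$.

It remains to show that the first expectation in (20) is nonnegative. Let $q_j$ be the measure of $\{t\ge j\}$, and put $\Omega(u)=\int_0^ut(v)\,d(v^{2/3})$. Then $\Omega(1)=\sum_jq_j^{2/3}$. Hölder's inequality and $\sum_jy_j=E$ give
$$\mathbb E\Big[\sum_{j\le t(u)}y_j^{-1/2}\Big]=\sum_jq_jy_j^{-1/2}\ge\frac{\Omega(1)^{3/2}}{\sqrt E}.$$
On the other hand, $\mathbb E[t(v)\mid u]=u^{-2/3}\Omega(u)$. By concavity of the square root,
$$\mathbb E\big[t(u)\sqrt{t(v)}\big]\le\int_0^1t(u)\,u^{-1/3}\sqrt{\Omega(u)}\,du=\frac32\int_0^1\Omega'\sqrt\Omega\,du=\Omega(1)^{3/2}.$$
Hence $\mathbb E[\gamma]\ge0$, and (17) follows.

Adding the four parts, we obtain
$$\limsup_{y\to\infty}\Gamma^T_{\sup}(y)\le\frac1{1-\eta}\Big(1+\frac{e^{-B}}\eta+\frac{e^{3/2}}3e^{\theta B/\eta}\Big).$$
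Let $\theta\to0$, then $B\to\infty$, and then $\eta\to0$. ∎

*Proof of Lemma 4:* We first show that the coefficients $c_i$ can be prescribed. Given positive $\hat c_1,\dots,\hat c_T$, let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^T$. Define
$$A\mathbf e_i=\sqrt{\hat c_{i+1}/\hat c_i}\;\mathbf e_{i+1}\ \ (i<T),\qquad A\mathbf e_T=0,\qquad Q=\hat c_1\mathbf e_1\mathbf e_1'.$$
Let $C$ be the identity and $R=rC$. This plant meets the standing assumptions, and $0\le\overline P\le R$. As $r\to0$, we get $c_0\to0$ and
$$c_i=\mathrm{Tr}\big[A^{i-1}(h(\overline P)-\overline P)(A')^{i-1}\big]\to\hat c_i .$$
The values of *Problems 1* and *2* are continuous in $(c_0,\dots,c_T)$. So, up to an arbitrarily small change in $\Gamma$, we may use $c_0=0$ and any nonnegative $c_1,\dots,c_T$ that are not all zero.

Shift the time range to $[0,\Theta]$. For a large integer $q$, let $T=\lfloor q\Theta\rfloor$, and let level $z$ stand for the power $(\kappa q/2)^2z$. Let $\underline\delta$ and $\overline\delta$ correspond to $d_-$ and $d_+$. Give level $d(j/q)$ to the $j$th slot, counted backward for the terminal error, and let $\Delta$ be the energy of this schedule. Take
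$$c_i=\omega(i/q)\,\big(e^{2/q}/\beta(\infty)\big)^i .$$

The term of an interval of length $i$ is now $\omega(i/q)$ times one factor for each of its slots. By (9), a slot of level $z$ has the factor $\exp(-\ell(z)/q+O(q^{-2}))$, uniformly in $z\in[d_-,d_+]$. Products of at most $T$ such factors are bounded. An unjammed slot has the factor $\alpha e^{2/q}/\beta(\infty)$, which is below a constant less than $1$ for large $q$.

Divide (2) by $q$ and (3) by $q^2$. For the chosen schedule, these are, up to $o(1)$, Riemann sums that converge to $V(d)$.

*Problem 1* is solved by a single block, which is at the end for (2) and centered for (3) by *Lemma 3*. For each $j\ge1$, the number of intervals with exactly $j$ unjammed slots is at most $1$ in (2) and $O(q)$ in (3). These intervals therefore contribute $O(1/q)$ in total after normalization.

For a block of $qn$ slots at level $z$, the intervals inside the block contribute $V(n,z)+o(1)$, uniformly in $(n,z)$. The budget requires $nz\le D+o(1)$, and $V(n,z)$ is continuous. So the normalized value of *Problem 1* is at most the maximum of $V(n,z)$ over feasible pairs, plus $o(1)$. Letting $q\to\infty$ proves the lemma. ∎

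## References

[1] H. Zhang, P. Cheng, L. Shi, and J. Chen, "Optimal denial-of-service attack scheduling with energy constraint," *IEEE Trans. Autom. Control*, vol. 60, no. 11, pp. 3023–3028, 2015.

[2] J. Qin, M. Li, L. Shi, and X. Yu, "Optimal denial-of-service attack scheduling with energy constraint over packet-dropping networks," *IEEE Trans. Autom. Control*, vol. 63, no. 6, pp. 1648–1663, 2018.

[3] H. Zhang, Y. Qi, J. Wu, L. Fu, and L. He, "DoS attack energy management against remote state estimation," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, pp. 383–394, 2018.

[4] H. Zhang, Y. Qi, and J. Wu, "Optimal jamming power allocation against remote state estimation," in *Proc. American Control Conference*, 2017.

[5] J. Qin, M. Li, L. Shi, and Y. Kang, "Optimal denial-of-service attack energy management over an SINR-based network," arXiv:1810.02558, 2018. Journal version, with J. Wang and W. X. Zheng: "Optimal denial-of-service attack energy management against state estimation over an SINR-based network," *Automatica*, vol. 119, 2020.

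[6] L. Peng, L. Shi, X. Cao, and C. Sun, "Optimal attack energy allocation against remote state estimation," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[7] "Harvest and jam: Optimal self-sustainable jamming attacks against remote state estimation," arXiv:2506.11606, 2025.

[8] W. Yu and J. M. Cioffi, "Constant-power waterfilling: Performance bound and low-complexity implementation," *IEEE Trans. Commun.*, vol. 54, no. 1, pp. 23–28, 2006.

[9] A. Burchard and H. Hajaiej, "Rearrangement inequalities for functionals with monotone integrands," *J. Funct. Anal.*, vol. 233, no. 2, pp. 561–582, 2006.

[10] H. Hajaiej, F. Han, and B. Hua, "Discrete Schwarz rearrangement in lattice graphs," arXiv:2209.01003, 2022.
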